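\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\Dw}{D_{\mathrm w}}
\newcommand{\Da}{D_{\mathrm a}}
\newcommand{\Ds}{D_{\mathrm s}}

\title[Limits of distributionally robust approximation]{The limits of distributionally robust approximation by neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  The families of measures over which neural networks approximate every bounded measurable function uniformly are characterized. For ReLU, all continuous sigmoidal and, more generally, all tame activation functions, we prove that relative weak compactness is necessary, which is a converse to a theorem of Ceylan and Pr\"omel. Other continuous activation functions can additionally handle atoms escaping to infinity, and nothing more. Measurable activation functions can handle an analytic family precisely if it is dominated, whereas for arbitrary families of Dirac measures this statement is independent of ZFC. In all three regimes the worst-case error is determined up to absolute constants.
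\end{abstract}

\maketitle

\section{Introduction}

Universal approximation theorems state that neural networks are dense in a given function space. They go back to \cite{Cybenko1989,Hornik1991,Leshno1993} and by now cover deep narrow networks \cite{Kidger2020}, non-compact domains \cite{Nuland2024,Neufeld2024}, infinite-dimensional inputs \cite{Galimberti2026} and Orlicz spaces over abstract measure spaces \cite{Arandjelovic2026}. Where these results measure the error by an integral, they refer to one fixed distribution.

If the distribution is uncertain, one network has to be accurate for a whole family $\cM$ of measures on $\R^d$. Ceylan and Pr\"omel \cite[Corollary~3.4]{Ceylan2025} proved that, for weakly compact $\cM$, several classes of networks have the \emph{distributionally robust approximation property}: for every bounded measurable $f$ and every $\epsilon>0$ some network $\eta$ satisfies
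\begin{equation*}
  \sup_{\nu\in\cM}\|f-\eta\|_{L^1(\nu)}<\epsilon.
\end{equation*}
Weak compactness refers here to setwise convergence. It is restrictive, since it excludes Wasserstein balls and contamination neighborhoods \cite{Kuhn2025} as well as the non-dominated families of robust finance \cite{Bouchard2015}. By \cite[Remark~3.1]{Ceylan2025}, continuous networks fail for the Dirac measures on $[0,1]$. This leaves open which other families are admissible, and whether a suitable activation function could remove the hypothesis.

We answer both questions. There are three regimes, corresponding to the ReLU, continuous and measurable activation functions that appear in \cite{Ceylan2025}.

Our first contribution consists of \emph{lower bounds for the robust approximation error} that hold for networks of every depth and width; see Theorem~\ref{thm: main}. In each regime the bound is a total variation distance from $\cM$ to an explicit class of families, and two hidden layers attain it up to an absolute constant. For measurable activation functions it is attained exactly.

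Our second contribution is the resulting \emph{characterization of the admissible families}; see Theorem~\ref{thm: characterization}. For ReLU and all continuous sigmoidal activation functions, they are exactly the relatively weakly compact ones. For a general bounded, continuous and non-constant activation function, this remains true if and only if the networks shatter no infinite set with a margin, so it fails for the sine. The most that a continuous activation function can gain is to allow atoms to escape to infinity. One bounded measurable activation function works for all dominated families, and none works for a non-dominated analytic family. Under the continuum hypothesis, analyticity cannot be omitted.

For tight families and continuous networks, the qualitative necessity of weak compactness is essentially Grothendieck's criterion \cite[Th\'eor\`eme~2]{Grothendieck1953}; see also \cite{Denis2011} for the closure of the continuous functions under a family of measures. Beyond that case the answer depends on the activation function, and we know of no earlier characterization. Our tools are classical. We use Rosenthal's dichotomy \cite{Rosenthal1974}, whose notion of independence also governs universal Glivenko--Cantelli classes \cite{Handel2013}, and a perfect set construction in the spirit of Burgess and Mauldin \cite{Burgess1981}, who treat pairwise orthogonal measures. The idea of storing target functions in the activation function is taken from \cite{Maiorov1999}; see \cite{Ismailov2023,Larson2014} for related representations of discontinuous functions.

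\medskip
\noindent\textbf{Organization of the paper:} The error bounds are proved in Section~\ref{sec: bounds}, and the characterization is deduced in Section~\ref{sec: characterization}. Section~\ref{sec: beyond} treats non-analytic families. Appendix~\ref{sec: appendix} states the classical results on which we rely.

\section{Bounds for the Robust Approximation Error}\label{sec: bounds}

We estimate the error separately for tame, continuous and measurable activation functions. We begin with the notation.

\subsection{Essentials on Neural Networks and Families of Measures}

The input dimension $d\in\N$ is fixed, and measurable means Borel measurable. Given a measurable $\varrho\colon\R\to\R$ and $L\ge2$, let $\cN^\varrho_L$ be the set of all networks
\begin{equation*}
  \eta=w_L\circ\varrho\circ w_{L-1}\circ\dots\circ\varrho\circ w_1\colon\R^d\to\R,
\end{equation*}
with affine maps $w_l$, arbitrary widths and $\varrho$ acting on each component. Put $\cN^\varrho:=\bigcup_{L\ge 2}\cN^\varrho_L$. Then $\cN^\varrho=\{\eta_\theta:\theta\in\Theta\}$, where $\Theta$ is a countable disjoint union of Euclidean spaces, one for each architecture. The map $(\theta,x)\mapsto\eta_\theta(x)$ is measurable, and it is continuous if $\varrho$ is. We write $\bar\eta:=\max\{-1,\min\{\eta,1\}\}$ and note that
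\begin{equation}\label{eq: clipping}
  |y-\eta|\ge|y-\bar\eta|=1-y\bar\eta\quad\text{for }y\in\{-1,1\}.
\end{equation}

Suppose that $\varrho$ is bounded, continuous and non-constant. Let $\mathcal F^\varrho$ be the algebra of all functions
\begin{equation*}
  x\mapsto\Phi\big(\varrho(a_1^\top x+b_1),\dots,\varrho(a_N^\top x+b_N)\big),\quad N\in\N,\ \Phi\in C(\R^N;\R),
\end{equation*}
and let $\mathcal A^\varrho$ be its closure under uniform convergence on $\R^d$. Clearly $\cN^\varrho\subseteq\mathcal F^\varrho$. The arguments of $\Phi$ stay in a compact cube, on which $\Phi$ is a uniform limit of networks with one hidden layer \cite[Theorem~2]{Hornik1991}. Hence,
\begin{equation}\label{eq: algebra}
  \cN^\varrho_3\text{ is uniformly dense in }\mathcal A^\varrho.
\end{equation}

A \emph{measure} is a finite non-negative Borel measure on $\R^d$. Throughout, $\cM$ is a non-empty family of measures with $m:=\sup_{\nu\in\cM}\nu(\R^d)<\infty$. For a class $\cN$ of networks we define
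\begin{equation*}
  \|h\|_{\cM}:=\sup_{\nu\in\cM}\int|h|\dd\nu,\qquad
  E(\cM,\cN):=\sup_{f}\inf_{\eta\in\cN}\|f-\eta\|_{\cM},
\end{equation*}
where $f$ ranges over the measurable functions $\R^d\to[-1,1]$. By scaling, $\cN^\varrho$ has the distributionally robust approximation property for $\cM$ if and only if $E(\cM,\cN^\varrho)=0$.

We denote by $\nu^{\mathrm a}$ and $\nu^{\mathrm c}$ the atomic and the atomless part of $\nu$, and by $\nu^{\perp\mu}$ its singular part with respect to $\mu$. A set $S\subset\R^d$ is \emph{locally finite} if its bounded subsets are finite. With $\mu$ ranging over all measures and $S$ over all locally finite sets, we define
\begin{align*}
  \Dw(\cM)&:=\inf_\mu\sup_{\nu\in\cM}(\nu-\mu)^+(\R^d),\\
  \Da(\cM)&:=\inf_{\mu,S}\sup_{\nu\in\cM}(\nu-\mu)^+(\R^d\setminus S),\\
  \Ds(\cM)&:=\inf_\mu\sup_{\nu\in\cM}\nu^{\perp\mu}(\R^d).
\end{align*}
The first quantity is a form of De Blasi's measure of weak non-compactness \cite{DeBlasi1977}. The second disregards atoms escaping to infinity, and the third quantifies the failure of domination. Adding to $\mu$ an atom at every point of $S$ shows that $\Ds\le\Da\le\Dw$.

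\begin{lemma}\label{lem: disjoint}
  If $0<t<\Dw(\cM)$, then there are $\nu_j\in\cM$ and pairwise disjoint compact sets $A_j$, $j\in\N$, with $\nu_j(A_j)>t$.
\end{lemma}

\begin{proof}
  Fix $\epsilon>0$ with $t+\epsilon<\Dw(\cM)$. Recursively, put $\mu_j:=2^jm\epsilon^{-1}\sum_{i<j}\nu_i$ and choose $\nu_j\in\cM$ and a measurable set $Z_j$ with $(\nu_j-\mu_j)(Z_j)>t+\epsilon$. Then $\mu_j(Z_j)\le m$, so that $\nu_i(Z_j)\le2^{-j}\epsilon$ for $i<j$. The sets $Z_j\setminus\bigcup_{k>j}Z_k$ are disjoint and have $\nu_j$-measure greater than $t$. By inner regularity, they have compact subsets with the same property.
\end{proof}

\subsection{Main Theorem}

We call $\cM$ \emph{analytic} if it is a continuous image of $\N^\N$ in the Polish space of measures with the narrow topology. Every non-empty Borel set of measures is analytic.

\begin{definition}
  A set $X\subseteq\R^d$ is \emph{shattered with a margin} if there are $\alpha<\beta$ such that, for every $J\subseteq X$, some $\eta\in\cN^\varrho$ satisfies $\eta\ge\beta$ on $J$ and $\eta\le\alpha$ on $X\setminus J$. We call $\varrho$ \emph{tame} if no infinite set is shattered with a margin.
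\end{definition}

ReLU and all continuous sigmoidal functions are tame by Proposition~\ref{prop: tame examples}.

\begin{theorem}[Robust Approximation Error]\label{thm: main}
  Let $\cM$ be a family of measures of bounded total mass.
  \begin{enumerate}
    \item[(i)] Every tame $\varrho$ satisfies $E(\cM,\cN^\varrho)\ge\Dw(\cM)$. If $\varrho$ is ReLU, or bounded, continuous and non-constant, then $E(\cM,\cN^\varrho_3)\le2\Dw(\cM)$; see Propositions~\ref{prop: tame lower} and~\ref{prop: tame upper}.
    \item[(ii)] Every continuous $\varrho$ satisfies $E(\cM,\cN^\varrho)\ge\frac12\Da(\cM)$. Some bounded continuous $\varrho$, depending on $\cM$, satisfies $E(\cM,\cN^\varrho_3)\le2\Da(\cM)$; see Propositions~\ref{prop: continuous lower} and~\ref{prop: continuous upper}.
    \item[(iii)] If $\cM$ is analytic, then every measurable $\varrho$ satisfies $E(\cM,\cN^\varrho)\ge\Ds(\cM)$. Some bounded measurable $\varrho_*$, depending only on $d$, satisfies $E(\cM,\cN^{\varrho_*}_3)\le\Ds(\cM)$ for all $\cM$; see Propositions~\ref{prop: measurable lower} and~\ref{prop: measurable upper}.
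  \end{enumerate}
\end{theorem}

\subsection{Neural Networks with Tame Activation Function}

The first lower bound is obtained by turning any error below $\Dw(\cM)$ into an infinite shattered set.

\begin{proposition}\label{prop: tame lower}
  Suppose that $\varrho$ is tame, or that $\varrho$ is continuous and $\cM$ is tight. Then $E(\cM,\cN^\varrho)\ge\Dw(\cM)$.
\end{proposition}

\begin{proof}
  Assume that $E(\cM,\cN^\varrho)<s<t<\Dw(\cM)$, put $\gamma:=1-s/t$, and take $\nu_j$ and $A_j$ from Lemma~\ref{lem: disjoint}. If $\cM$ is tight, we apply the lemma with a slightly larger $t$ and intersect with a large closed ball, so that $\bigcup_jA_j$ is bounded.

  Step~1: We pass from the measures to points. Equip $\Omega:=\{-1,1\}^\N$ with the uniform product measure $\mathbb P$. The set
  \begin{equation*}
    R:=\Big\{(\omega,\theta)\in\Omega\times\Theta:\int_{A_j}|\omega_j-\bar\eta_\theta|\dd\nu_j\le s\text{ for all }j\Big\}
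  \end{equation*}
  is Borel. Its section at any $\omega$ is non-empty, since $\sum_j\omega_j\mathbf 1_{A_j}$ can be approximated with error less than $s$. Theorem~\ref{thm: dst}~(i) gives a measurable $\vartheta\colon\Omega\to\Theta$ with $(\omega,\vartheta(\omega))\in R$ almost surely. By \eqref{eq: clipping}, almost surely,
  \begin{equation*}
    \int_{A_j}\omega_j\bar\eta_{\vartheta(\omega)}\dd\nu_j\ge\nu_j(A_j)-s\ge\gamma\nu_j(A_j).
  \end{equation*}
  By Fubini's theorem there are $x_j\in A_j$ such that $g_j(\omega):=\bar\eta_{\vartheta(\omega)}(x_j)$ satisfies $\mathbb E[\omega_jg_j]\ge\gamma$.

  Step~2: By Lusin's theorem, all $g_j$ are continuous on a compact set $K\subseteq\Omega$ with $\mathbb P(K)\ge1-\gamma/2$. Thus $\mathbb E[\mathbf 1_K\omega_jg_j]\ge\gamma/2$ for all $j$. If a subsequence of $(g_j)$ converged pointwise on $K$ to some $g$, then along it
  \begin{equation*}
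    \mathbb E[\mathbf 1_K\omega_jg_j]\le\mathbb E[\mathbf 1_K|g_j-g|]+\mathbb E[\mathbf 1_K\omega_jg]\to0,
  \end{equation*}
  by dominated convergence and Bessel's inequality. So there is no such subsequence.

  Step~3: Theorem~\ref{thm: Rosenthal} yields an infinite $I\subseteq\N$ and levels $\alpha<\beta$, necessarily in $(-1,1)$, such that for every $J\subseteq I$ the closed subsets $\{g_j\ge\beta\}$, $j\in J$, and $\{g_j\le\alpha\}$, $j\in I\setminus J$, of $K$ have the finite intersection property. They therefore have a common point $\omega$. The network $\eta_{\vartheta(\omega)}$ is at least $\beta$ at $x_j$ for $j\in J$ and at most $\alpha$ for $j\in I\setminus J$. Hence, the infinite set $\{x_j:j\in I\}$ is shattered with a margin.

  This is impossible for tame $\varrho$. In the second case, the set contains a convergent sequence of distinct points, along which no continuous function alternates between the two levels.
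\end{proof}

\begin{proposition}\label{prop: tame upper}
  If $\varrho$ is ReLU, or bounded, continuous and non-constant, then $E(\cM,\cN^\varrho_3)\le2\Dw(\cM)$.
\end{proposition}

\begin{proof}
  For ReLU, $t\mapsto\varrho(t+1)-\varrho(t)$ is bounded, continuous and non-constant, so it suffices to treat the second case. Given $|f|\le1$, $\mu$ and $\epsilon>0$, \cite[Theorem~1]{Hornik1991} provides $\eta\in\cN^\varrho_2$ with $\|f-\eta\|_{L^1(\mu)}<\epsilon$. Then $\bar\eta\in\mathcal F^\varrho$ and $\int|f-\bar\eta|\dd\nu\le\epsilon+2(\nu-\mu)^+(\R^d)$ for all $\nu$. We conclude by \eqref{eq: algebra}.
\end{proof}

\begin{remark}
  The same bound holds for ReLU networks of width $d+2$, by \cite[Proposition~2.6]{Ceylan2025} and $\bar\eta=1-\varrho(2-\varrho(\eta+1))$.

  Both constants in Theorem~\ref{thm: main}~(i) are optimal. Let $d=1$, let $\lambda$ be the uniform distribution on $[0,1]$, and let $\cM:=\{(1-\epsilon)\lambda+\epsilon\delta_x:x\in[0,1]\}$, so that $\Dw(\cM)=\epsilon$. For $\epsilon=1$, the zero network has error at most $\Dw(\cM)$. For $\epsilon\le1/2$, take $f:=1-2\cdot\mathbf 1_{\mathbb Q}$. If $\eta$ is continuous and $c:=\max_{[0,1]}\bar\eta$, then $\|f-\eta\|_{\cM}\ge(1-\epsilon)(1-c)+\epsilon(1+c)\ge2\epsilon$.
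\end{remark}

We call $\varrho$ \emph{slowly oscillating} if for every $\epsilon>0$ there is $\delta>0$ such that $|\varrho(t)-\varrho(t')|<\epsilon$ whenever $|t|>1/\delta$ and $|t'/t-1|<\delta$. This holds if $\varrho$ has finite limits at $\pm\infty$, and also if $\varrho\in C^1$ and $t\varrho'(t)$ is bounded.

\begin{proposition}\label{prop: tame examples}
  Let $\varrho\colon\R\to\R$ be measurable.
  \begin{enumerate}
    \item[(i)] If $\varrho$ is definable in an o-minimal expansion of the real field, then it is tame.
    \item[(ii)] If $\varrho$ is bounded, continuous and slowly oscillating, then it is tame.
    \item[(iii)] If $\varrho=\sin\circ g$ with $g\in C^1$ and $tg'(t)\to\infty$ as $t\to\infty$, then it is not tame.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Fix an infinite set $X$ and a level $\beta$. For each architecture, the sets $\{\eta_\theta\ge\beta\}$ form a definable family, which has finite VC dimension \cite[Chapter~5]{Dries1998}. Hence, there are disjoint finite sets $X_k\subset X$ and subsets $J_k\subseteq X_k$ such that no network of the $k$-th architecture satisfies $\{\eta\ge\beta\}\cap X_k=J_k$. No network realizes $J:=\bigcup_kJ_k$.

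  (ii) We claim that every sequence of linear functionals $\ell_j$ on a finite-dimensional space $V$ has a subsequence along which $\varrho(\ell_j(v))$ converges for all $v\in V$. We use induction on $\dim V$. If $(\ell_j)$ has a bounded subsequence, the claim follows from continuity. Otherwise, we may assume that $r_j:=\|\ell_j\|\to\infty$, that $\ell_j/r_j\to\ell\ne0$, and that $\varrho(r_jq)$ converges for every rational $q$. If $\ell(v)\neq0$, slow oscillation makes $\limsup_j|\varrho(\ell_j(v))-\varrho(r_jq)|$ arbitrarily small for $q$ close to $\ell(v)$. Thus $\varrho(\ell_j(v))$ converges. The induction hypothesis, applied to $\ker\ell$, proves the claim.

  Taking $\ell_j(a,b):=a^\top x_j+b$, we see that every infinite set contains a sequence of distinct points along which all functions in $\mathcal F^\varrho$, and so all networks, converge. Such a set is not shattered with a margin.

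  (iii) For $1\le a<a'\le2$ we have $g(a'r)-g(ar)\to\infty$ as $r\to\infty$. For all large $r$, the interval $[a,a']$ therefore contains two non-degenerate closed intervals on which $\varrho(r\,\cdot)\ge1/2$ and $\varrho(r\,\cdot)\le-1/2$, respectively. Starting with $[1,2]$, we split all intervals of generation $j-1$ in this way, using a common $r_j>r_{j-1}$. By the nested interval principle, the neurons $x\mapsto\varrho(ax_1)$ shatter $\{r_je_1:j\in\N\}$ with a margin.
\end{proof}

\begin{remark}
  Part (i) covers ReLU, the Heaviside function, softplus, SiLU and GELU, see \cite{Speissegger1999}. Part (ii) covers the sigmoidal function of \cite{Maiorov1999}, for which a fixed architecture has infinite VC dimension. By (ii) and (iii), $\sin((\log(2+t^2))^p)$, $p>0$, is tame if and only if $p\le1$. For the sine itself, (iii) reflects the classical existence of infinite interpolation sets for almost periodic functions \cite{Hartman1964}.
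\end{remark}

\subsection{Neural Networks with Continuous Activation Function}

We now drop tameness. The remaining obstruction is that bounded sets of parameters give locally equicontinuous sets of networks.

\begin{proposition}\label{prop: continuous lower}
  Let $\varrho$ be continuous. Set $\cM^{\mathrm c}:=\{\nu^{\mathrm c}:\nu\in\cM\}$ and $\Delta:=\inf_S\sup_{\nu\in\cM}\nu^{\mathrm a}(\R^d\setminus S)$, with $S$ ranging over the locally finite sets. Then
  \begin{equation*}
    E(\cM,\cN^\varrho)\ge\max\{\Dw(\cM^{\mathrm c}),\Delta\}\ge\tfrac12\Da(\cM).
  \end{equation*}
\end{proposition}

\begin{proof}
  The second inequality follows from $(\nu-\mu)^+\le(\nu^{\mathrm c}-\mu)^++\nu^{\mathrm a}$. For the first, let $(\Theta_j)$ be compact sets increasing to $\Theta$. Subdividing each unit cube finely enough, we obtain a partition $\mathcal P_j$ of $\R^d$ into cubes such that every bounded set meets only finitely many of them and every $\bar\eta_\theta$, $\theta\in\Theta_j$, oscillates by at most $1/j$ on each of them.

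  Step~1: Suppose that we have measures $\tau_j$, each bounded above by an element of the convex hull $\operatorname{conv}\cM$, and a measurable $f\colon\R^d\to\{-1,1\}$ such that
  \begin{equation}\label{eq: balanced}
    \tau_j(\R^d)\ge t\quad\text{and}\quad\sum_{P\in\mathcal P_j}\Big|\int_Pf\dd\tau_j\Big|\le\frac1j\quad\text{for all }j.
  \end{equation}
  For $\theta\in\Theta_j$, we use \eqref{eq: clipping} and replace $\bar\eta_\theta$ on each cube by one of its values to get
  \begin{equation*}
    \|f-\eta_\theta\|_{\cM}\ge\int(1-f\bar\eta_\theta)\dd\tau_j\ge t-\frac{1+m}{j}.
  \end{equation*}
  Every $\theta$ lies in $\Theta_j$ for all large $j$, so $E(\cM,\cN^\varrho)\ge t$.

  Step~2: Let $0<t<\Dw(\cM^{\mathrm c})$. Apply Lemma~\ref{lem: disjoint} to $\cM^{\mathrm c}$ and let $\tau_j$ be the restriction of $\nu_j^{\mathrm c}$ to $A_j$. As $\tau_j$ is atomless, each set $P\cap A_j$, $P\in\mathcal P_j$, splits into two parts of equal measure. Set $f:=-1$ on one part of each such set and $f:=1$ elsewhere. Then \eqref{eq: balanced} holds.

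  Step~3: Let $0<t<\Delta$. We construct measures $\tau_j$ with disjoint finite supports. Let $F$ be the union of the supports of $\tau_1,\dots,\tau_{j-1}$. Let $\mathcal T$ be the convex set of finitely supported measures $\tau$ that are bounded above by an element of $\operatorname{conv}\cM$ and satisfy $\tau(F)=0$ and $\tau(\R^d)>t$. The set
  \begin{equation*}
    \mathcal G:=\Big\{g\colon\R^d\to[0,1]:\sum_{x\in P}g(x)\le1\text{ for all }P\in\mathcal P_j\Big\}
  \end{equation*}
  is convex and compact in the product topology. For $g\in\mathcal G$ and $\epsilon>0$, the set $F\cup\{g>\epsilon\}$ is locally finite. Since $t<\Delta$, some $\tau\in\mathcal T$ vanishes on it, and then $\int g\dd\tau\le\epsilon m$. Theorem~\ref{thm: minimax} gives
  \begin{equation*}
    \inf_{\tau\in\mathcal T}\sum_{P\in\mathcal P_j}\max_{x\in P}\tau(\{x\})
    =\inf_{\tau\in\mathcal T}\max_{g\in\mathcal G}\int g\dd\tau
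    =\max_{g\in\mathcal G}\inf_{\tau\in\mathcal T}\int g\dd\tau=0.
  \end{equation*}
  Choose $\tau_j\in\mathcal T$ for which the sum on the left is at most $1/j$. In each cube $P$, assign signs $f(x)$ to the atoms of $\tau_j$ one at a time, always opposite to the sign of the weighted sum so far. Then $|\int_Pf\dd\tau_j|\le\max_{x\in P}\tau_j(\{x\})$. With $f:=1$ off the supports, \eqref{eq: balanced} holds again.
\end{proof}

\begin{proposition}\label{prop: continuous upper}
  For every $\cM$ there is a bounded continuous $\varrho$ with $E(\cM,\cN_3^\varrho)\le2\Da(\cM)$.
\end{proposition}

\begin{proof}
  Step~1: Let $(\mu_k,S_k)$ be a minimizing sequence for $\Da(\cM)$, and let $B_k$ be the ball of radius $k$ around the origin. The set $S:=\mathbb Z^d\cup\bigcup_k(S_k\setminus B_k)$ is locally finite. Adding to $\mu_k$ atoms of mass $m$ on the finite set $S_k\cap B_k$, we see that
  \begin{equation}\label{eq: one set}
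    \Da(\cM)=\inf_\mu\sup_{\nu\in\cM}(\nu-\mu)^+(\R^d\setminus S).
  \end{equation}
  Choose $u_1,\dots,u_{2d-1}\in\R^d$ such that any $d$ of them are linearly independent and each map $x\mapsto u_i^\top x$ is injective on $S$. Almost every choice will do. By compactness of the unit sphere, there is $c>0$ such that, for every $x$, at most $d-1$ indices satisfy $|u_i^\top x|<c\|x\|$. Each point of $S$ thus belongs to at least $d$ of the sets $S^i:=\{x\in S:|u_i^\top x|\ge c\|x\|\}$. Moreover, $T:=\bigcup_i\{u_i^\top x:x\in S^i\}$ is locally finite in $\R$.

  Step~2: We construct $\varrho$. The pairs $(b,b')$ for which $b-b'\in T-T$, $-b-b'\in T+T$ or $-2b\in T+T$ form countably many lines. By Theorem~\ref{thm: dst}~(ii), there is therefore a Cantor set $C\subset[0,1]$ such that the sets $t+C$ and $-(t+C)$, $t\in T$, are all pairwise disjoint. Let $G\colon C\to[-1,1]^T$ be a continuous surjection and put
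  \begin{equation*}
    \sigma(\pm(t+b)):=\pm G(b)_t,\quad t\in T,\ b\in C.
  \end{equation*}
  Since $T$ is locally finite, this is a continuous odd function on a closed set. Extending it by Tietze's theorem and taking the odd part, we obtain a continuous odd extension $\sigma\colon\R\to[-1,1]$. Define $\varrho(t):=\sigma(t)+e^{-t^2}$.

  Both $\sigma(t)$ and $e^{-t^2}$ are linear combinations of $\varrho(t)$ and $\varrho(-t)$. In particular, $\mathcal F^\varrho$ contains all functions $e^{-\|\cdot-y\|^2}$, $y\in\R^d$. The Stone--Weierstrass theorem gives $C_c(\R^d;\R)\subset\mathcal A^\varrho$.

  Step~3: Fix a measurable $f$ with $|f|\le1$, a measure $\mu$ and $\epsilon>0$. There are $b_i\in C$ with $\sigma(u_i^\top x+b_i)=f(x)$ for all $x\in S^i$. The median $h$ of the $2d-1$ functions $\sigma(u_i^\top\cdot+b_i)$ belongs to $\mathcal F^\varrho$, satisfies $|h|\le1$, and equals $f$ on $S$ by Step~1.

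  By Lusin's theorem, $f$ is continuous on a compact set $K$ with $\mu(\R^d\setminus K)<\epsilon$. As $S$ is closed and discrete, $f|_{K\cup S}$ is continuous and has a continuous extension $h_0\colon\R^d\to[-1,1]$. Take $\chi\in C_c(\R^d;[0,1])$ with $\chi=1$ on $K$. Then $h_1:=h+\chi(h_0-h)$ lies in $\mathcal A^\varrho$, satisfies $|h_1|\le1$, and equals $f$ on $K\cup S$. Consequently,
  \begin{equation*}
    \int|f-h_1|\dd\nu\le2\nu\big(\R^d\setminus(K\cup S)\big)\le2\epsilon+2(\nu-\mu)^+(\R^d\setminus S),
  \end{equation*}
  and \eqref{eq: algebra} and \eqref{eq: one set} finish the proof.
\end{proof}

\begin{remark}
  The activation function has to depend on $\cM$. Given a continuous $\varrho$, choose distinct points $x_j,x_j'$, $j\in\N$, tending to infinity, with $x_j$ and $x_j'$ in a common cube of $\mathcal P_j$. Their Dirac measures form a family with $\Da(\cM)=0$. However, \eqref{eq: balanced} holds with $t=1$, $\tau_j:=\frac12(\delta_{x_j}+\delta_{x_j'})$ and $f(x_j)=-f(x_j')$, so that $E(\cM,\cN^\varrho)=1$.
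\end{remark}

\subsection{Neural Networks with Measurable Activation Function}

Without continuity we diagonalize over all parameters, reserving for each network its own measure and its own compact set.

\begin{proposition}\label{prop: measurable lower}
  If $\cM$ is analytic and $\varrho$ is measurable, then $E(\cM,\cN^\varrho)\ge\Ds(\cM)$.
\end{proposition}

\begin{proof}
  Let $0<t<\Ds(\cM)$, and let $z\mapsto\nu_z$ be a continuous map from $\N^\N$ onto $\cM$. Call a pair of open sets $V\subseteq\N^\N$, $O\subseteq\R^d$ \emph{large} if, for every measure $\mu$, there are $z\in V$ and a measurable $\mu$-null set $Z\subseteq O$ with $\nu_z(Z)>t$. The pair $(\N^\N,\R^d)$ is large.

  Step~1: Call $(V,O)$ \emph{basic} if $V$ is a cylinder set and $O$ is a finite union of rational balls. For each of the countably many basic pairs that are not large, choose a measure witnessing this, and let $\mu_*$ dominate all chosen measures. A basic pair $(V,O)$ is then large as soon as $\nu_z(Z)>t$ for some $z\in V$ and some $\mu_*$-null set $Z\subseteq O$.

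  Step~2: We split a large pair $(V,O)$. Choose $z_0\in V$ and a $\mu_*$-null set $Z_0\subseteq O$ with $\nu_{z_0}(Z_0)>t$. Next, choose $z_1\in V$ and a $(\mu_*+\nu_{z_0})$-null set $Z_1\subseteq O$ with $\nu_{z_1}(Z_1)>t$. There are compact sets $C_0\subseteq Z_0\setminus Z_1$ and $C_1\subseteq Z_1$ with $\nu_{z_i}(C_i)>t$. Cover them by finite unions $O_0,O_1$ of rational balls such that $\overline{O_0}$ and $\overline{O_1}$ are disjoint subsets of $O$. By Step~1, $(V_i,O_i)$ is large for every cylinder set $V_i\subseteq V$ containing $z_i$.

  Step~3: Iterating, we obtain large pairs $(V_s,O_s)$ indexed by finite binary words $s$, where $V_s$ fixes at least the first $|s|$ coordinates. For $y\in\{0,1\}^\N$, let $z(y)$ be the point of $\bigcap_nV_{y|n}$, and put $K_y:=\bigcap_{n\ge1}\overline{O_{y|n}}$. The sets $K_y$ are pairwise disjoint, their union $K=\bigcap_{n\ge1}\bigcup_{|s|=n}\overline{O_s}$ is compact, and the map $K\ni x\mapsto y(x)$ defined by $x\in K_{y(x)}$ is continuous.

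  For every $k\ge n$, some $z\in V_{y|k}$ satisfies $\nu_z(\overline{O_{y|n}})>t$. These points converge to $z(y)$, so the portmanteau theorem gives $\nu_{z(y)}(\overline{O_{y|n}})\ge t$. Letting $n\to\infty$, we get $\nu_{z(y)}(K_y)\ge t$.

  Step~4: Let $y\mapsto\theta(y)$ be a measurable map from $\{0,1\}^\N$ onto $\Theta$. Set $f(x):=-1$ if $x\in K$ and $\eta_{\theta(y(x))}(x)\ge0$, and $f(x):=1$ otherwise. Then $f$ is measurable and $|f-\eta_{\theta(y)}|\ge1$ on $K_y$. Hence, $\|f-\eta\|_{\cM}\ge t$ for every $\eta\in\cN^\varrho$.
\end{proof}

\begin{proposition}\label{prop: measurable upper}
  There is a bounded measurable $\varrho_*$ with the following property. If $f\colon\R^d\to[-1,1]$ has continuous restrictions to compact sets $K_1\subseteq K_2\subseteq\dots$ with union $F$, then $f\mathbf 1_F\in\cN_3^{\varrho_*}$. Moreover, $E(\cM,\cN_3^{\varrho_*})\le\Ds(\cM)$ for every $\cM$.
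\end{proposition}

\begin{proof}
  Step~1: Let $(p_n)$ be dense in $C(\R^d;[-1,1])$ for locally uniform convergence, and let $z\mapsto(n_{k,l}(z))_{k,l}$ be a measurable map from $\R$ onto $\N^{\N\times\N}$. The function
  \begin{equation*}
    U(z,x):=\limsup_{k\to\infty}\limsup_{l\to\infty}p_{n_{k,l}(z)}(x)
  \end{equation*}
  is measurable. By Tietze's theorem, each $f\mathbf 1_{K_k}$ is a pointwise limit of functions in $C(\R^d;[-1,1])$, hence of functions $p_n$. Thus $f\mathbf 1_F=U(z,\cdot)$ for some $z$.

  Step~2: Let $(e_k)_{k\ge1}\colon[0,\infty)\to\{0,1\}^\N$ be a measurable injection sending $0$ to the zero sequence. Put
  \begin{equation*}
    \kappa(t):=\operatorname{sgn}(t)\sum_{k\ge1}e_k(|t|)4^{-(d+1)k},\qquad
    \iota(z,x):=1+\kappa(z)+\sum_{i=1}^d4^{-i}\kappa(x_i).
  \end{equation*}
  Expansions in base $4$ with digits in $\{-1,0,1\}$ are unique, so $\iota$ is a measurable injection into $(0,2)$. Define $v(\pm\iota(z,x)):=U(z,x)$, and $v:=0$ elsewhere. This function is even, and it is measurable by Theorem~\ref{thm: dst}~(iv). Let $\varrho_*:=\kappa+v$. Its odd part is $\kappa$ and its even part is $v$. Hence, $U(z,\cdot)=v(\iota(z,\cdot))$ is a $\varrho_*$-network with two hidden layers, of widths $2d$ and $2$.

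  Step~3: Given a measurable $f$ with $|f|\le1$ and a measure $\mu$, Lusin's theorem provides sets $K_k$ as above with $\mu(\R^d\setminus F)=0$. Then $\int|f-f\mathbf 1_F|\dd\nu\le\nu(\R^d\setminus F)\le\nu^{\perp\mu}(\R^d)$ for all $\nu$.
\end{proof}

\section{Characterization of the Distributionally Robust Approximation Property}\label{sec: characterization}

To pass from the error bounds to a characterization, we identify the families for which $\Dw$, $\Da$ and $\Ds$ vanish. We call $\cM$ \emph{dominated} if all its elements are absolutely continuous with respect to one measure.

\begin{lemma}\label{lem: zero}
  We have $\Dw(\cM)=0$ if and only if $\cM$ is relatively weakly compact, and $\Ds(\cM)=0$ if and only if $\cM$ is dominated. Moreover, $\Da(\cM)=0$ if and only if
  \begin{equation}\label{eq: condition}
    \cM^{\mathrm c}\text{ is tight, and }\{\nu|_B:\nu\in\cM\}\text{ is relatively weakly compact for every ball }B.
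  \end{equation}
\end{lemma}

\begin{proof}
  For any sequence $(\mu_k)$ there is a measure $\mu$ such that each $\mu_k$ is bounded by a multiple of $\mu$. Applied to minimizing sequences, this gives the statement on $\Ds$ and, with Theorem~\ref{thm: weak compactness}, the one on $\Dw$.

  Let $\Da(\cM)=0$. Tightness follows from $\nu^{\mathrm c}(\R^d\setminus B)\le\mu(\R^d\setminus B)+(\nu-\mu)^+(\R^d\setminus S)$. Adding to $\mu$ atoms of mass $m$ on $S\cap B$ shows that $\Dw$ vanishes for the restrictions to $B$.

  Conversely, assume \eqref{eq: condition} and let $\epsilon>0$. For $Q_k:=\{x:k-1\le\|x\|<k\}$, $k\ge1$, choose $\mu_k$ with $(\nu-\mu_k)^+(Q_k)\le2^{-k}\epsilon$ for all $\nu\in\cM$, and a finite set $S_k\subset Q_k$ with $\mu_k^{\mathrm a}(Q_k\setminus S_k)\le2^{-k}\epsilon$. Then $S:=\bigcup_kS_k$ is locally finite and $\nu^{\mathrm a}(\R^d\setminus S)\le2\epsilon$. Choose $n$ with $\nu^{\mathrm c}(\bigcup_{k>n}Q_k)\le\epsilon$ for all $\nu\in\cM$. With $\mu:=\mu_1+\dots+\mu_n$ we obtain $(\nu-\mu)^+(\R^d\setminus S)\le4\epsilon$.
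\end{proof}

\begin{theorem}[Converse to the Robust UAT]\label{thm: characterization}
  Let $\cM$ be a family of measures of bounded total mass.
  \begin{enumerate}
    \item[(i)] Let $\varrho$ be ReLU, or bounded, continuous and non-constant. If $\varrho$ is tame, then $\cN^\varrho$ has the distributionally robust approximation property for $\cM$ if and only if $\cM$ is relatively weakly compact. If $\varrho$ is not tame, then this equivalence fails for some countable family of Dirac measures.
    \item[(ii)] There is a continuous $\varrho$ such that $\cN^\varrho$ has the property for $\cM$ if and only if \eqref{eq: condition} holds.
    \item[(iii)] Let $\cM$ be analytic. There is a measurable $\varrho$ such that $\cN^\varrho$ has the property for $\cM$ if and only if $\cM$ is dominated.
  \end{enumerate}
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm: main} and Lemma~\ref{lem: zero}, only the last assertion of (i) remains. There $\varrho$ is bounded, since ReLU is tame. Let $X$ be a countably infinite set shattered with a margin. Composing the shattering networks with a continuous function that equals $0$ below $\alpha$ and $1$ above $\beta$, we see that every indicator function on $X$ is the restriction of an element of $\mathcal F^\varrho$. By \eqref{eq: algebra}, every bounded function on $X$ is a uniform limit of networks. Thus $\cM:=\{\delta_x:x\in X\}$ satisfies $E(\cM,\cN^\varrho)=0$, whereas $\Dw(\cM)=1$.
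\end{proof}

\begin{remark}
  For tame $\varrho$, simple targets already force weak compactness. If $\cM$ is not relatively weakly compact, \cite[Th\'eor\`eme~2]{Grothendieck1953} gives disjoint open sets $A_j$ and $\nu_j\in\cM$ with $\inf_j\nu_j(A_j)>0$. The proof of Proposition~\ref{prop: tame lower} only uses the values of the target on $\bigcup_jA_j$. It thus shows that the indicator function of some open set $\bigcup_{j\in J}A_j$ cannot be approximated.
\end{remark}

\begin{example}
  Let $\mu_0$ be a probability measure and $r>0$.
  \begin{enumerate}
    \item[(i)] The three regimes differ already for $d=1$. The family $\{\delta_k:k\in\N\}$ has $\Dw=1$ and $\Da=0$. The uniform distributions on $[k,k+1]$, $k\in\N$, form a dominated family for which, by Proposition~\ref{prop: continuous lower}, every continuous activation function has error $1$.
    \item[(ii)] Let $\cM$ be the closed Wasserstein ball of radius $r$ around $\mu_0$, of any order. It is narrowly closed, hence analytic. Given $\mu$, rounding $\mu_0$ to a fine shifted lattice that avoids the atoms of $\mu$ yields an element of $\cM$ singular to $\mu$. Thus $E(\cM,\cN^\varrho)=\Ds(\cM)=1$ for every measurable $\varrho$. In the worst case, no network improves on the zero function.
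    \item[(iii)] The relative entropy ball $\{\nu:H(\nu\mid\mu_0)\le r\}$ is weakly compact \cite[Example~3.2]{Ceylan2025}. In contrast, the narrowly closed set $\cM$ of probability measures with $H(\mu_0\mid\nu)\le r$ satisfies $\Ds(\cM)=\Dw(\cM)=1-e^{-r}$, so no measurable activation function achieves a smaller error. Indeed, $\cM$ contains $e^{-r}\mu_0+(1-e^{-r})\delta_x$ for all $x$, which bounds $\Ds$ from below. If $\nu\in\cM$ and $A$ is a positive set of $\nu-c\mu_0$, then $a:=\mu_0(A)\le1/c$, and the data processing inequality gives
    \begin{equation*}
      r\ge a\log a+(1-a)\log\frac{1-a}{1-\nu(A)}.
    \end{equation*}
    Hence, $\nu(A)\le1-e^{-r}+o(1)$ uniformly as $c\to\infty$, which bounds $\Dw$ from above.
  \end{enumerate}
\end{example}

\section{Robust Approximation for Non-Analytic Families}\label{sec: beyond}

We close with the role of analyticity in Theorem~\ref{thm: characterization}~(iii). Let $d=1$, and note that $\{\delta_x:x\in X\}$ is dominated if and only if $X$ is countable.

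\begin{proposition}
  If ZFC is consistent, then it neither proves nor refutes the following statement: there are a measurable $\varrho$ and an uncountable set $X\subset\R$ such that $\cN^\varrho$ has the distributionally robust approximation property for $\{\delta_x:x\in X\}$.
\end{proposition}

\begin{proof}
  Under the continuum hypothesis, take $X$ from Theorem~\ref{thm: sets}~(i). A measurable $f$ with $|f|\le1$ has continuous restrictions to increasing compact sets $K_k$ whose union $F$ has a Lebesgue null complement. The set $X\setminus F$ is countable, and adding its first $k$ points to $K_k$ preserves continuity. By Proposition~\ref{prop: measurable upper}, $f$ agrees on $X$ with a $\varrho_*$-network, so the statement holds.

  Conversely, suppose that the statement holds for $\varrho$ and $X$. The Borel set $\{(\theta,x):\eta_\theta(x)>1/2\}$ is of class $\mathbf\Sigma^0_\xi$ for some countable ordinal $\xi$, and so are its sections. For every Borel set $A$, some network $\eta$ satisfies $|\mathbf 1_A-\eta|<1/2$ on $X$, whence $A\cap X=\{\eta>1/2\}\cap X$. By Theorem~\ref{thm: sets}~(ii), it is consistent that no uncountable set has this property.
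\end{proof}

\begin{remark}
  We do not know whether it is consistent that Theorem~\ref{thm: characterization}~(iii) holds for all families of measures. We also do not describe all admissible families for an individual non-tame activation function, such as the sine.
\end{remark}

\appendix
\section{Essentials from Functional Analysis and Descriptive Set Theory}\label{sec: appendix}

We collect the classical results used above, beginning with three from functional analysis.

\begin{theorem}[{\cite[Theorem~4.7.25]{Bogachev2007}}]\label{thm: weak compactness}
  A family $\cM$ of bounded total mass is relatively weakly compact if and only if it has uniformly integrable densities with respect to some measure $\mu$, that is, $\sup_{\nu\in\cM}(\nu-c\mu)^+(\R^d)\to0$ as $c\to\infty$.
\end{theorem}

\begin{theorem}[{\cite[proof of Theorem~1]{Rosenthal1974}}]\label{thm: Rosenthal}
  Let $(g_j)$ be a uniformly bounded sequence of real functions on a set $K$ without a pointwise convergent subsequence. Then there are an infinite $I\subseteq\N$ and $\alpha<\beta$ such that $\bigcap_{j\in J}\{g_j>\beta\}\cap\bigcap_{j\in J'}\{g_j<\alpha\}\ne\emptyset$ for all disjoint finite $J,J'\subset I$.
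\end{theorem}

\begin{theorem}[{\cite{Fan1953}}]\label{thm: minimax}
  Let $\mathcal T$ be a non-empty convex set and $\mathcal G$ a non-empty compact convex subset of a Hausdorff topological vector space. If $B\colon\mathcal G\times\mathcal T\to\R$ is affine in each variable and continuous in the first, then $\inf_{\mathcal T}\max_{\mathcal G}B=\max_{\mathcal G}\inf_{\mathcal T}B$.
\end{theorem}

The next facts are, in this order, 18.1 with 21.10, 19.1, 4.18, and 15.2 with 15.6 in \cite{Kechris1995}.

\begin{theorem}\label{thm: dst}
  Let $Y$ and $Z$ be Polish spaces.
  \begin{enumerate}
    \item[(i)] If a Borel set $R\subseteq Y\times Z$ projects onto $Y$ and $\mathbb P$ is a Borel probability measure on $Y$, then some Borel map $\vartheta\colon Y\to Z$ satisfies $(y,\vartheta(y))\in R$ for $\mathbb P$-almost all $y$.
    \item[(ii)] For every meager $R\subset[0,1]^2$ there is a Cantor set $C\subset[0,1]$ with $(b,b')\notin R$ for all distinct $b,b'\in C$.
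    \item[(iii)] Every non-empty compact metrizable space is a continuous image of the Cantor set.
    \item[(iv)] A Borel injection $Y\to Z$ has a Borel image and a Borel inverse. If $Y$ and $Z$ are uncountable, then they are Borel isomorphic.
  \end{enumerate}
\end{theorem}

Part (i) below is due to Sierpi\'nski, and its use in Section~\ref{sec: beyond} follows Szpilrajn's argument that such sets have a short Borel hierarchy, see \cite{Miller1984}. Part (ii) is due to Miller \cite{Miller1979}.

\begin{theorem}\label{thm: sets}
  Assume that ZFC is consistent.
  \begin{enumerate}
    \item[(i)] The continuum hypothesis, which is consistent with ZFC, implies that some uncountable $X\subset\R$ meets every Lebesgue null set in a countable set.
    \item[(ii)] It is consistent with ZFC that, for every uncountable $X\subseteq\R$ and every countable ordinal $\xi$, some relatively Borel subset of $X$ is not relatively $\mathbf\Sigma^0_\xi$.
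  \end{enumerate}
\end{theorem}

\end{document}
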